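\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof for Centralized Optimal\\ Load Balancing in Loss Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $n$ users at $m$ sources send packets to one destination, a planner can relieve a congested source by diverting some of its users over lossy sidelinks. Liu, Wang and Zheng gave an $O(mn^2)$-time algorithm that maximizes the delivered traffic over pure strategies, for identical users, identical service rates and a common sidelink loss probability. We give a short, self-contained proof of their theorem. Every routing delivers at most the sum of the $n$ largest numbers in an explicit list, and the algorithm attains this sum. No rerouting argument is needed. The printed algorithm requires one small correction, since it never tests the routing in which nobody is diverted. The same bound shows that classical marginal allocation finds an optimum in $O(m+n\log m)$ arithmetic operations, even when the service rates differ.
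\end{abstract}

\section{Introduction}

In a loss network, a packet that finds its link busy is dropped. Moving users from a crowded link to a quiet one reduces such drops, but the detour may lose packets of its own. A planner who wants to deliver as much traffic as possible has to weigh the two effects.

Liu, Wang and Zheng \cite{lwz} studied this tradeoff for $m$ sources with unequal populations and $n$ users in total. Their main theorem \cite[Theorem~1]{lwz} states that a search over two parameters finds an optimal pure routing in $O(mn^2)$ time. One parameter is a threshold that separates the sources that send users away from those that receive them. The other is the number of users moved.

The proof in \cite{lwz} has three stages. A rerouting argument shows that no source both sends and receives in an optimum. A second rerouting argument, which uses the first and involves up to four sources, produces the threshold. Finally, greedy balancing on each side of the threshold must be optimal, which is stated there without a separate proof. We know of no other proof of the theorem.

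In this paper, we replace the three stages by one comparison. We list the marginal values of the places that users can occupy, and compare both an arbitrary routing and the output of the algorithm with the $n$ largest entries.

\subsection{Our Contributions}

First, we reprove \cite[Theorem~1]{lwz}, for the algorithm of that paper and with its time bound. The proof never examines or modifies an optimal routing. A single concavity inequality gives the threshold and justifies both balancing steps. The argument covers every sidelink loss probability $q\in[0,1]$, whereas the first rerouting argument of \cite{lwz} uses $q>0$.

Second, we correct a boundary case. The pseudocode in \cite{lwz} always moves at least one user, so it can fail when it is best to move nobody. We prove the theorem with that routing added as a candidate. On all other instances our proof applies to the printed algorithm as well.

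Third, we obtain as a by-product an $O(m+n\log m)$-time method that allows unequal service rates, a setting proposed as future work in \cite{lwz}. All our results concern the planner's problem with pure strategies. We do not revisit the results of \cite{lwz} on Nash equilibria.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:opt} contains the proof. Section~\ref{sec:two} gives a two-source example showing that the correction is necessary. Section~\ref{sec:con} concludes.

\subsection{Other related works}

\emph{Routing games with losses.}
Altman, Kuri and El-Azouzi \cite{altman} studied a load balancing game on lossy links. Toure, Paturel and Altman \cite{toure} treated a symmetric version with unsplittable traffic and computed its global optimum. The asymmetric model, the threshold structure and Algorithm~\ref{alg} are due to \cite{lwz}.

\emph{Marginal allocation.}
Maximizing a separable concave function of integers with a fixed sum by taking the largest increments is a classical idea, going back to Gross \cite{gross} and Fox \cite{fox}; see also \cite{fg,ik}. Frederickson and Johnson \cite{fj} studied the underlying problem of selection from sorted lists. We borrow this idea, but use no theorem from these works. What we add is a list of increments that accounts for direct and relayed users together, and the observation that the algorithm of \cite{lwz} attains the sum of its $n$ largest entries.

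\section{Model and Preliminaries}\label{sec:model}

There are $m\ge2$ sources $s_1,\ldots,s_m$ and a destination $d$. Source $s_i$ has $n_i$ users, where $n_1\ge\cdots\ge n_m\ge0$ and $n=\sum_i n_i\ge1$. Each user emits Poisson traffic of rate $\phi>0$, and each link $(s_i,d)$ has service rate $\mu>0$. A sidelink $(s_i,s_j)$ drops each packet independently with probability $q\in[0,1]$. Put $\bar q=1-q$.

\smallskip\textbf{Strategies.}
A user of $s_i$ sends all its packets along the direct path $(s_i,d)$ or along one indirect path $(s_i,s_j,d)$ with $j\ne i$. A (pure) \textit{profile} $\mathbf p$ specifies a path for each user. Let $u_i$ and $v_i$ count the users who cross $(s_i,d)$ on a direct and on an indirect path, respectively, and let $y_i=u_i+v_i$. Then $u_i\le n_i$ and $\sum_i y_i=n$. The \textit{all-direct} profile has $u_i=n_i$ and $v_i=0$ for every $i$.

\smallskip\textbf{Total traffic.}
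Link $(s_i,d)$ is offered traffic at rate $T_i=\phi(u_i+\bar qv_i)$ and delivers the fraction $\mu/(T_i+\mu)$ of it. The planner therefore maximizes
\begin{equation}\label{eq:tr}
TR=\sum_{i=1}^m F(u_i+\bar qv_i),\qquad F(x)=\frac{\mu\phi x}{\phi x+\mu}.
\end{equation}
We use only that $F$ is nondecreasing and concave on $[0,\infty)$, with $F(0)=0$. For $0\le a\le a'$ and $h\ge h'\ge0$, we have
\begin{equation}\label{eq:key}
F(a+h)-F(a)\ \ge\ F(a'+h')-F(a'),
\end{equation}
because $F(a+h')-F(a)$ lies between the two sides. In words, $F$ gains at least as much on an interval that starts no later and is no shorter.

\smallskip\textbf{Running time.}
Arithmetic operations and comparisons have unit cost. Sources without users are interchangeable, and a profile uses at most $n$ of them. We discard any surplus, so that $m\le2n$.

\section{Centralized Analysis}\label{sec:opt}

For each source $s_i$, lay intervals end to end on a half-line, starting at $0$: first $n_i$ \textit{direct slots} of length $1$, and then $n$ \textit{relay slots} of length $\bar q$. A slot is identified by its source and its place in this sequence, so different slots may occupy the same interval. The first $k$ slots of $s_i$ have total length
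\[
\ell_i(k)=\bar qk+q\min\{k,n_i\}.
\]
The \textit{value} of a slot $[a,b]$ is $F(b)-F(a)$. Thus the first $k$ slots of $s_i$ have total value $F(\ell_i(k))$. Let $W$ be the total value of the $n$ most valuable slots, taken over all sources.

\begin{lemma}\label{lem}
Every profile $\mathbf p$ satisfies $TR(\mathbf p)\le W$.
\end{lemma}

\begin{proof}
Since $u_i\le\min\{y_i,n_i\}$, we have
\[
u_i+\bar qv_i=\bar qy_i+qu_i\le\ell_i(y_i).
\]
Hence $TR(\mathbf p)\le\sum_iF(\ell_i(y_i))$, which is the total value of $\sum_iy_i=n$ distinct slots.
\end{proof}

It remains to show that the algorithm of \cite{lwz} reaches $W$. For each threshold $t$ and each number $B$, it withdraws $B$ users from $s_1,\ldots,s_t$ and relays them through $s_{t+1},\ldots,s_m$. The two groups of sources are disjoint, so every candidate $(u,v)$ comes from a valid profile.

\begin{algorithm}[t]
\caption{The search of \cite{lwz}, with line 1 corrected.}
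\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n_1\ge\cdots\ge n_m$ and $\phi,\mu,q$
\ENSURE the last recorded $(u,v)$
\STATE Record the all-direct profile and its total traffic
\FOR{$t=1,\ldots,m-1$}
\STATE Set $u_i\leftarrow n_i$ and $v_i\leftarrow0$ for all $i$
\FOR{$B=1,\ldots,n_1+\cdots+n_t$}
\STATE (a) Pick $i\le t$ with largest $u_i$; decrease $u_i$ by $1$
\STATE (b) Pick $j>t$ with smallest $n_j+\bar qv_j$; increase $v_j$ by $1$
\STATE (c) If $TR$ exceeds the record, record $(u,v)$ and $TR$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, candidate $(t,B)$ results from $B$ executions of steps (a) and (b), with ties broken arbitrarily. This is the one-by-one balancing prescribed in \cite[Section~III]{lwz}. We omit $t=m$, where no source is left to receive a user. The correction is line~1, where \cite{lwz} starts from a record of $0$.

\begin{theorem}\label{thm:main}
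In the model of Section~\ref{sec:model}, Algorithm~\ref{alg} finds a pure profile of maximum total traffic in $O(mn^2)$ time. The maximum equals $W$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}, optimality follows once some candidate has $TR\ge W$. Order the slots by decreasing value, breaking ties in favor of the smaller left endpoint and then arbitrarily. Let $A$ consist of the first $n$ slots, and let $D$ consist of the $n$ direct slots. The value of $A$ is $W$, and the value of $D$ is the traffic of the all-direct profile. If $A=D$, we are done. Otherwise, $A$ arises from $D$ by deleting $B\ge1$ direct slots and adding $B$ relay slots.

Let $t$ be the largest index of a source with a deleted slot. That slot has length $1$ and starts before $n_t$. A relay slot of a source $s_i$ with $i\le t$ has length $\bar q\le1$ and starts at $n_i\ge n_t$ or later. By \eqref{eq:key}, it comes after the deleted slot in our order, so it is not in $A$. Thus
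\begin{itemize}
\item the $B$ deleted slots are direct slots of $s_1,\ldots,s_t$;
\item the $B$ added slots are relay slots of $s_{t+1},\ldots,s_m$.
\end{itemize}
In particular, $t<m$ and $B\le n_1+\cdots+n_t$, so the algorithm tests candidate $(t,B)$.

This candidate also starts from $D$, and makes $B$ deletions and $B$ additions from the same two pools. Step (a) deletes a rightmost remaining slot of the first pool, namely $[u_i-1,u_i]$, and lowers \eqref{eq:tr} by its value. Step (b) adds a leftmost unused slot of the second pool, starting at $n_j+\bar qv_j$, and raises \eqref{eq:tr} by its value. Slots in one pool have equal length. So by \eqref{eq:key}, the algorithm deletes $B$ least valuable slots of the first pool and adds $B$ most valuable slots of the second. Its traffic is therefore at least the value $W$ of $A$.

Finally, there are at most $mn$ iterations, each taking $O(m)$ time. Since $m\le2n$, the total is $O(mn^2)$.
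\end{proof}

If the all-direct profile is not optimal, then $A\ne D$ and the optimum is found inside the loops. The printed algorithm is therefore correct on every such instance.

The proof of the main theorem is now complete. If one only wants an optimum, the search over $(t,B)$ can be replaced by marginal allocation \cite{gross,fox} on the slots.

\begin{corollary}\label{cor}
A pure profile of maximum total traffic can be found in $O(m+n\log m)$ time. This remains true if each link $(s_i,d)$ has its own service rate $\mu_i>0$.
\end{corollary}

\begin{proof}
Value the slots of $s_i$ using $F_i(x)=\mu_i\phi x/(\phi x+\mu_i)$. Lemma~\ref{lem} holds with the same proof. By \eqref{eq:key} for $F_i$, the slot values of each source form a nonincreasing list. Merge these $m$ lists with a heap, computing entries as needed, and stop after $n$ slots. This takes $O(m+n\log m)$ time and selects the first $y_i$ slots of each $s_i$, where $\sum_iy_i=n$ and $\sum_iF_i(\ell_i(y_i))=W$.

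Put $u_i=\min\{y_i,n_i\}$ and $v_i=y_i-u_i$. Then $\sum_i(n_i-u_i)=\sum_iv_i$, and no source has both $u_i<n_i$ and $v_i>0$. So the withdrawn users can be assigned to the relay places in any way. The resulting profile has $u_i+\bar qv_i=\ell_i(y_i)$ for all $i$, and hence total traffic $W$.
\end{proof}

\section{A Particular Case: Two Sources}\label{sec:two}

Take $n_1=2$, $n_2=1$, $\phi=\mu=1$ and $q=\frac12$, so that $F(x)=x/(x+1)$. The slot values are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|l|l}
 & \text{direct} & \text{relay}\\ \hline
s_1 & \frac12,\ \frac16 & \frac1{21},\ \frac1{28},\ \frac1{36}\\
s_2 & \frac12 & \frac1{10},\ \frac1{15},\ \frac1{21}
\end{array}
\]
The three best slots are the direct ones, so the all-direct profile is optimal and $W=\frac76$. The loops test only $t=1$ with $B=1$ and $B=2$, which give
\[
F(1)+F(\tfrac32)=\tfrac{11}{10}
\quad\text{and}\quad
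F(0)+F(2)=\tfrac23.
\]
Both are less than $\frac76$. Hence the theorem is false without the correction in line~1.

Now add a third user at $s_1$. Its direct slot has value $\frac1{12}$, which is less than the value $\frac1{10}$ of the first relay slot of $s_2$. The four best slots give $W=\frac12+\frac12+\frac16+\frac1{10}=\frac{19}{15}$. The proof selects $(t,B)=(1,1)$, and this candidate indeed delivers $F(2)+F(\frac32)=\frac{19}{15}$.

\section{Conclusion}\label{sec:con}

In the model of \cite{lwz}, the maximum traffic over pure profiles is the sum of the $n$ largest slot values. Lemma~\ref{lem} gives the upper bound, and inequality \eqref{eq:key} shows that the threshold search attains it once the all-direct profile is included.

Our argument relies on all users having the same rate, and on the sidelink loss not depending on where a user comes from. Without these assumptions, the load that a relayed user adds depends on its identity, and a different bound is needed. It also remains to be seen whether the exact formula for the optimum leads to sharp bounds on the price of anarchy.

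\end{document}
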